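\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\bT{\mathbf{T}}
\def\bP{\mathbf{P}}
\def\E{\mathbb{E}}
\def\tpi{\tilde{\pi}}
\def\tmix{t_{\mathrm{mix}}}

\title{Sharp ergodicity and cutoff for probabilistic cellular automata\\ with a local transition matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider probabilistic cellular automata in which each site picks a random neighbor and applies a fixed stochastic matrix $\bT$ to that neighbor's state. Bayraktar, Lu, Maggioni, Wu and Yang proved that, on a cycle of $N$ sites, an irreducible aperiodic $\bT$ makes the system exponentially ergodic, with constants whose dependence on $N$ is unspecified. We show that the distance to equilibrium at time $t$ is of order $\min\{1,\sqrt N\,(1+t)^{m-1}\theta^t\}$. Here $\theta>0$ is the second largest eigenvalue modulus of $\bT$, and $m$ is the size of the largest Jordan block at that modulus. The constants depend on $\bT$ alone, and the estimate holds on every doubly stochastic network. It yields cutoff with a bounded window at time $(\log N+2(m-1)\log\log N)/(2\log(1/\theta))$. We assume no positivity, reversibility or one-step contraction. On an arbitrary finite or countable network, we prove that any $N$ sites mix in $O(\log N)$ steps, and that the formula for the mixing time holds up to an error controlled by the imbalance of the network. We also treat nilpotent and periodic matrices, and bound the dependence of the invariant measure on $\bT$ with the optimal power of $N$.
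\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A probabilistic cellular automaton (PCA) updates all sites of a graph at once, each by a random rule that reads its neighborhood. Bayraktar, Lu, Maggioni, Wu and Yang \cite{BLMWY} studied the PCA on the $N$-cycle whose rule is linear in the empirical distribution of the neighborhood, and is therefore encoded by one stochastic matrix $\bT$. For irreducible $\bT$, they showed that the system synchronizes exactly when the period of $\bT$ equals the size of the alphabet, and is exponentially ergodic exactly when $\bT$ is aperiodic. In the second case, their Theorem 2.10 bounds the distance to equilibrium by $C\rho^t$. The constants come from the positivity of a power of the global transition matrix, so the theorem does not say how long a large system takes to mix.

In this paper we determine that distance up to constant factors, at all times and for all system sizes. We work on general finite and infinite networks, a setting proposed in \cite[Section 5]{BLMWY}.

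Let $V$ be a finite or countable set of sites and let $W$ be a stochastic matrix on $V$, called the \emph{network}. Let $\bT$ be a stochastic matrix on $[K]=\{1,\dots,K\}$, with $K\ge2$. The PCA is the Markov chain $X(t)\in[K]^V$ with transition kernel
\begin{equation}\label{eq:model}
\bP(x,\cdot)=\bigotimes_{n\in V}\Big(\sum_{j\in V}W_{nj}\,\bT(x_j,\cdot)\Big).
\end{equation}
Thus site $n$ chooses a parent $j$ with probability $W_{nj}$, and draws its new state from the row of $\bT$ indexed by the parent's state. The model of \cite{BLMWY} has $V=\mathbb Z/N\mathbb Z$, with $W_{n\cdot}$ uniform on the sites within distance $n_v$ of $n$. This $W$ is doubly stochastic.

Except in Corollary \ref{cor:periodic}, $\bT$ is irreducible and aperiodic. Let $\tpi$ be its invariant distribution and let $\Pi$ be the matrix with all rows equal to $\tpi$. Let $\theta<1$ be the spectral radius of $\bT-\Pi$, and let $m$ be the size of its largest Jordan block with an eigenvalue of modulus $\theta$. When $\theta>0$, the Jordan form gives
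\begin{equation}\label{eq:w}
\|\bT^t-\Pi\|\asymp w_t:=(1+t)^{m-1}\theta^t,\qquad t\ge0.
\end{equation}
For a finite nonempty $A\subset V$, write $\|\mu-\nu\|_A\in[0,1]$ for the total variation distance between the marginals of $\mu$ and $\nu$ on $A$. With $\pi$ the invariant measure of $\bP$, set
\[
D_A(t)=\sup_x\|\bP^t(x,\cdot)-\pi\|_A,\qquad \tmix(\varepsilon)=\min\{t:D_A(t)\le\varepsilon\}.
\]
For a finite network, the main case is $A=V$.

\subsection{Main results}

\paragraph{Ergodicity on every network.}
Theorem \ref{thm:ergodic} gives constants $C$ and $b>1$, depending only on $\bT$, such that $D_A(t)\le C\sqrt{|A|}\,b^{-t}$ for all $W$, $A$ and $t$.

\paragraph{Sharp rate and cutoff.}
Our main result is Theorem \ref{thm:sharp}. For doubly stochastic $W$ and $\theta>0$, it and Corollary \ref{cor:cutoff} read
\[
D_A(t)\asymp\min\{1,\sqrt{|A|}\,w_t\},\qquad
\tmix(\varepsilon)=\frac{\log|A|+2(m-1)\log\log|A|}{2\log(1/\theta)}+O_{\bT,\varepsilon}(1).
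\]
This covers the cycle of \cite{BLMWY}, uniformly in $N$ and $n_v$. A general network enters through one number, its \emph{imbalance}
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{t\ge0}\,\sup_{j\in V}\,b^{-t}\lambda_t(j)\in[1,|A|],\qquad \lambda_t(j)=\sum_{i\in A}(W^t)_{ij}.
\end{equation}
Here $\lambda_t(j)$ is the expected number of sites of $A$ that descend from $j$ in $t$ steps. On every network, the formula for $\tmix$ holds with error $O(1+\log\Gamma)$, and this order is optimal. When $\theta=0$, equilibrium is reached exactly; on the cycle, this takes a time independent of $N$ (Proposition \ref{prop:nilpotent}). Corollary \ref{cor:periodic} gives the sharp rate within the cyclic classes of a periodic $\bT$.

\paragraph{Dependence on $\bT$.}
Theorem \ref{thm:stability} replaces the constant in the bound on the invariant measure in \cite[Theorem 3.5]{BLMWY}, which is exponential in $N$, by $C\sqrt N$. This holds for perturbations that create no new positive entries. Arbitrary perturbations satisfy the same bound in Hellinger distance.

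\subsection{Related work}

\paragraph{Noisy voter models.}
For $\bT=\theta I+(1-\theta)\Pi$, the chain \eqref{eq:model} is a synchronous noisy voter model. The closest earlier result is that of Cox, Peres and Steif \cite{CPS}. They proved cutoff with a bounded window in continuous time, for two symmetric states and voting kernels with bounded rates and an almost uniform stationary measure. Caddeo and Lubetzky \cite{CL} treated uniform noise on any number of states, on graphs of subexponential growth. They obtained cutoff from every initial state, whereas we consider the worst one.

In both papers the noise erases the current state, so that the dual is a system of killed coalescing walks. A general $\bT$ has no such description. We take from \cite{CPS} the idea of conditioning on the genealogy and viewing each family tree as a noisy channel. Their next step dominates the tree by independent paths, using \cite{EKPS}. That comparison fails for general $\bT$, and so does their conclusion that voting cannot slow down mixing (Example \ref{ex:tree}).

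\paragraph{PCA and networked Markov chains.}
With general weights, \eqref{eq:model} is the homogeneous influence model of Asavathiratham \cite{As}. Marcovici and Taati \cite{MT} recently proved a bound of the same shape as Theorem \ref{thm:ergodic} for PCA on $\mathbb Z^d$ with positive rates and a Bernoulli invariant measure. The automata considered here need have neither property.

\paragraph{Broadcasting on trees.}
Mossel \cite{Mo} showed that the leaves of a tree can carry information about the root even when $\theta=0$; see also \cite{MP,KM}. Janson and Mossel \cite{JM} controlled this information by a $\chi^2$-type discrepancy in a norm adapted to $\bT$, which is almost additive once it is small. Our tree estimates build on that idea. We use a bounded, matrix-valued quantity, and prove an additivity estimate that needs neither smallness nor positivity (Lemma \ref{lem:add}). The matrix form retains the Jordan factor. Boundedness gives a decay estimate for all trees (Lemma \ref{lem:tree}), which makes the additivity errors summable along the random genealogy.

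Throughout, $c$ and $C$ denote positive constants that depend only on $\bT$ and may change from line to line. The same applies to the constants implicit in $\asymp$. Table \ref{tab:notation} collects the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$W$, $\bT$, $\bP$ & network, local transition matrix, global kernel\\
$\tpi$, $\pi$ & invariant measures of $\bT$ and $\bP$\\
$\theta$, $m$, $w_t$ & decay parameters of $\bT$, see \eqref{eq:w}\\
$\lambda_t(j)$, $\Gamma$ & expected number of descendants and imbalance, see \eqref{eq:Gamma}\\
$H(\mu,\nu)$ & Hellinger distance, $H^2=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$\\
$\|\mu-\nu\|_A$, $H_A(\mu,\nu)$ & total variation and Hellinger distances of the marginals on $A$\\
$\|\cdot\|$ & Euclidean operator norm of a matrix\\
\hline
\end{tabular}
\end{table}

\section{Dynamical properties: rate of convergence and cutoff}

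We begin with examples that show the scope and the limits of the results. We then prove ergodicity on every network, find the sharp rate, and turn to nilpotent and periodic matrices. For $\theta>0$ and $n\ge3$, put
\[
t_n=\frac{\log n+2(m-1)\log\log n}{2\log(1/\theta)}.
\]

\subsection{Examples: balanced and unbalanced networks}

\begin{example}[Networks with bounded imbalance]\label{ex:balanced}
If $W$ is doubly stochastic, then $\Gamma=1$. This includes $W=I$, where the sites are independent and cutoff is classical; see \cite{BLY}. If $W$ has an invariant measure $\nu>0$, then $\lambda_t(j)\le\nu_j/\inf\nu$, so $\Gamma\le\sup\nu/\inf\nu$. For simple random walk on a graph, $\Gamma$ is thus at most the ratio of the extreme degrees. Finally, suppose that $W$ has range $R$ on a graph whose balls grow uniformly subexponentially. Then $\lambda_t(j)$ is at most the volume of a ball of radius $Rt$, so $\Gamma$ is bounded whatever the weights are.
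\end{example}

\begin{example}[A Jordan block]\label{ex:jordan}
The following family comes from the literature on tree reconstruction \cite{Mo,KM}. For $0\le\eta<1$, let
\[
\bT_\eta=(1-\eta)M+\eta I,\qquad
M=\begin{bmatrix}1/2&0&1/2\\ 1/4&1/2&1/4\\ 0&1&0\end{bmatrix}.
\]
Here $\tpi=(1/4,1/2,1/4)$ and $M^2=\Pi\neq M$. Hence $\theta=\eta$ and $m=2$, and for $\eta>0$ the term $\log\log n$ is present in $t_n$.
\end{example}

\begin{example}[Imbalance can speed up mixing]\label{ex:stars}
Let $\theta>0$. Take $k\ge3$ disjoint stars with $n$ sites each, and let every site, including the hub, choose the hub of its star as parent. With $A=V$, we have $\Gamma=\max\{1,n/b\}$. The hubs are independent chains, and $X(t)$ is generated from their states at time $t-1$. By Corollary \ref{cor:cutoff} applied to the hubs,
\[
\tmix(\varepsilon)\le t_k+O(1)\le t_{kn}-\frac{\log n}{2\log(1/\theta)}+O(1).
\]
So an error of order $\log\Gamma$ does occur.
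\end{example}

\begin{example}[Imbalance can slow down mixing]\label{ex:tree}
Take $\bT=\bT_\eta$ with $\eta\le1/100$. Let $V$ be the $200$-ary tree of height $h$, with $N$ sites. Every site chooses its parent in the tree, and the root chooses itself. The states of the vertices of depth $s$ at time $s$, for $0\le s\le h$, form a Markov chain indexed by the tree.

We estimate these states recursively from the leaves, as in \cite{MP,KM}. At each vertex, compute the fraction of children estimated to be in state $2$, and choose the $a$ for which $\bT_\eta(a,2)$ is nearest to it. These three entries are at least $0.48$ apart. If each child is misjudged with probability at most $0.1$, an error requires the fraction to deviate from its mean by at least $0.14$. By Chebyshev's inequality this has probability at most $(800\cdot0.14^2)^{-1}<0.1$. Hence $X(h)$ reveals the initial state of the root with probability at least $0.9$, and $D_V(h)\ge0.4$. Since $D_V$ is nonincreasing,
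\[
\tmix(1/4)>h\ge\frac{\log N}{\log200}-1.
\]
For $\eta=1/100$, independent sites mix at time $t_N\sim\log N/\log10^4$, which is earlier. For $\eta=0$, they mix in two steps.
\end{example}

\subsection{Ergodicity on every network}

All our upper bounds follow from one contraction estimate. Let $\kappa_A(t)$ be the least constant such that
\begin{equation}\label{eq:kappa}
H_A(\alpha\bP^t,\alpha'\bP^t)\le\kappa_A(t)\,\sup_{j\in V}H(\alpha_j,\alpha'_j)
\end{equation}
for all product measures $\alpha=\bigotimes_j\alpha_j$ and $\alpha'=\bigotimes_j\alpha'_j$ on $[K]^V$.

\begin{proposition}\label{prop:key}
There are constants $b>1$ with $b\theta<1$, and $p_0>0$, depending only on $\bT$, such that the following hold for all $W$, $A$ and $t\ge0$.
\begin{enumerate}
\item[(a)] $\kappa_A(t)\le C\sqrt{|A|}\,b^{-t}$.
\item[(b)] If $\theta>0$, then $\kappa_A(t)\le C\,\Gamma^{p_0}\sqrt{|A|}\,w_t$.
\item[(c)] If $\theta=0$ and $2^{\lfloor t/m\rfloor}>\sup_j\#\{i\in A:(W^t)_{ij}>0\}$, then $\kappa_A(t)=0$.
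\end{enumerate}
\end{proposition}

The proof occupies Sections \ref{sec:trees} and \ref{sec:keyproof}. This $b$ is the constant used in \eqref{eq:Gamma}.

\begin{theorem}[Uniform ergodicity]\label{thm:ergodic}
Let $\bT$ be irreducible and aperiodic. On every finite or countable network, $\bP$ has a unique invariant probability measure $\pi$, and
\[
D_A(t)\le C\sqrt{|A|}\,b^{-t}\qquad\text{for all finite $A$ and all $t\ge0$.}
\]
\end{theorem}

\begin{proof}
The rows of $W$ are summable, so $\bP$ is a Feller kernel on the compact space $[K]^V$. It therefore has an invariant measure $\pi$. Apply \eqref{eq:kappa} to the point masses at $x$ and $y$, and average over $y\sim\pi$. Convexity of $H^2$ gives
\begin{equation}\label{eq:Hpi}
\|\bP^t(x,\cdot)-\pi\|_A\le H_A(\bP^t(x,\cdot),\pi)\le\sqrt2\,\kappa_A(t).
\end{equation}
The bound now follows from Proposition \ref{prop:key}(a). It identifies every finite marginal of $\pi$ as a limit, which proves uniqueness.
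\end{proof}

Thus $\tmix(\varepsilon)=O(\log|A|+1)$ on all networks. Example \ref{ex:tree} shows that this order can be attained even when $\theta=0$.

\subsection{Sharp rate and cutoff}

\begin{theorem}[Sharp ergodicity]\label{thm:sharp}
Let $\bT$ be irreducible and aperiodic, with $\theta>0$. There are constants $c,C,p>0$, depending only on $\bT$, such that for every network $W$, every finite nonempty $A$ and every $t\ge0$,
\begin{equation}\label{eq:twosided}
c\,\Gamma^{-p}\min\{1,\sqrt{|A|}\,w_t\}\le D_A(t)\le C\,\Gamma^{p}\sqrt{|A|}\,w_t
\end{equation}
and
\begin{equation}\label{eq:nearone}
D_A(t)\ge1-2\exp\big(-c\,|A|\,w_t^2/\Gamma\big).
\end{equation}
The lower bounds are realized by constant initial configurations.
\end{theorem}

The upper bound follows from \eqref{eq:Hpi} and Proposition \ref{prop:key}(b). The lower bounds are proved in Section \ref{sec:lower}.

Since $\Gamma\le|A|$, the theorem shows that $D_A(t)^{1/t}\to\theta$ on every network. It also covers matrices for which one step contracts nothing in total variation. An instance is the matrix of \cite[Example 2.3]{BLMWY} with $K\ge3$, which has two rows with disjoint supports.

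\begin{corollary}[Cutoff]\label{cor:cutoff}
Let $\theta>0$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\bT$ and $\varepsilon$, such that for all $W$ and all $A$ with $|A|\ge3$,
\[
|\tmix(\varepsilon)-t_{|A|}|\le C_\varepsilon(1+\log\Gamma).
\]
In particular, there is cutoff at $t_{|A|}$ along any sequence with $|A|\to\infty$ and $\log\Gamma=o(\log|A|)$. The window is bounded if $\Gamma$ is bounded.
\end{corollary}

\begin{proof}
Put $n=|A|$ and write an integer $t\ge0$ as $t_n+s$. Then
\[
\sqrt n\,w_t=\theta^s\Big(\frac{1+t}{\log n}\Big)^{m-1}.
\]
We have $1+t_n\asymp\log n$, and $(1+t)/(1+t_n)$ lies between $(1+|s|)^{-1}$ and $1+|s|$. Hence $\sqrt n\,w_t\le C\theta^{s/2}$ for $s\ge0$, and $\sqrt n\,w_t\ge c\,\theta^{s/2}$ for $s\le0$. For $C_\varepsilon$ large, \eqref{eq:twosided} gives $D_A(t)\le\varepsilon$ whenever $s\ge C_\varepsilon(1+\log\Gamma)-1$, and \eqref{eq:nearone} gives $D_A(t)>\varepsilon$ whenever $s\le-C_\varepsilon(1+\log\Gamma)$.
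\end{proof}

\subsection{Nilpotent and periodic matrices}

When $\theta=0$, we have $\bT^m=\Pi$. The interacting system may need more than $m$ steps, but it too reaches equilibrium exactly.

\begin{proposition}\label{prop:nilpotent}
Let $\theta=0$. On every network, $D_A(t)=0$ as soon as $2^{\lfloor t/m\rfloor}>|A|$. On the cycle of \cite{BLMWY}, for every $N$, we have $\bP^t(x,\cdot)=\pi$ for all $x$ as soon as $2^{\lfloor t/m\rfloor}>2n_vt+1$.
\end{proposition}

\begin{proof}
Combine \eqref{eq:Hpi} with Proposition \ref{prop:key}(c). On the cycle, each column of $W^t$ has at most $2n_vt+1$ nonzero entries.
\end{proof}

Now let $\bT$ be irreducible with period $d\ge2$ and cyclic classes $\mathcal C_r$, $r\in\mathbb Z/d\mathbb Z$. On the cycle with $n_v\ge1$, the system eventually enters one of the sets $\mathcal C_r^V$ \cite[Proposition 2.6]{BLMWY}. We describe what happens from then on. Let $\theta$ be the largest modulus of an eigenvalue of $\bT$ in the open unit disc, and define $m$ and $w_t$ from the Jordan blocks at that modulus.

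\begin{corollary}[Periodic matrices]\label{cor:periodic}
Suppose that $\theta>0$. On every network there are probability measures $\pi^{(r)}$ on $\mathcal C_r^V$, with $\pi^{(r)}\bP=\pi^{(r+1)}$, such that Theorem \ref{thm:sharp} and Corollary \ref{cor:cutoff} hold for
\[
D_A(t):=\max_r\sup_{x\in\mathcal C_r^V}\|\bP^t(x,\cdot)-\pi^{(r+t)}\|_A,
\]
with a suitable $b=b(\bT)>1$ in \eqref{eq:Gamma}.
\end{corollary}

\begin{proof}
Let $\tpi^{(r)}$ be $\tpi$ conditioned on $\mathcal C_r$. Let $E=\lim_k\bT^{kd}$, the spectral projection for the eigenvalues of modulus one. For $a\in\mathcal C_r$, row $a$ of $\bT^t(I-E)$ is $\bT^t(a,\cdot)-\tpi^{(r+t)}$. The Jordan form gives $\|\bT^t(I-E)\|\asymp w_t$.

On the alphabet $\prod_r\mathcal C_r$, define $\widehat\bT(a,a')=\prod_r\bT(a_r,a'_{r+1})$. Then $\widehat\bT^t(a,\cdot)$ is a product measure whose factor $r+t$ is $\bT^t(a_r,\cdot)$. The total variation distance between two product measures lies between the maximum and the sum of the distances between their factors. So the largest distance from a row of $\widehat\bT^t$ to $\bigotimes_r\tpi^{(r)}$ is of order $w_t$. It follows that $\widehat\bT$ is irreducible and aperiodic, with the same $\theta$ and $m$.

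Let $\widehat X$ be the PCA built from $W$ and $\widehat\bT$. Reading coordinate $r+t$ of each $\widehat X_n(t)$ gives the original PCA started in $\mathcal C_r^V$, and every such initial state arises in this way. Let $\pi^{(r)}$ be the law of the coordinates $r$ under the invariant measure of $\widehat X$. The upper bounds for $\widehat X$, including \eqref{eq:Hpi}, pass to these projections.

For the lower bounds, choose $r$, $a$ and $k$ with $|\bT^t(a_r,k)-\tpi^{(r+t)}_k|\ge cw_t$. Use the function $\psi(a')=\mathbf 1\{a'_{r+t}=k\}-\tpi^{(r+t)}_k$ in Section \ref{sec:lower}. The statistic $Y$ there is then a function of the projected configuration, so that proof applies to the projected laws.
\end{proof}

\section{Dependence of the invariant measure on the local transition matrix}

The contraction estimate also controls perturbations of $\bT$, uniformly in the network.

\begin{theorem}[Stability]\label{thm:stability}
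Let $\bT$ be irreducible and aperiodic, and let $\bT'$ be any stochastic matrix on $[K]$. Let $\bP'$ be the kernel built from $W$ and $\bT'$, and let $\pi'$ be any invariant measure of $\bP'$. Then
\[
\|\pi-\pi'\|_A\le C\sqrt{|A|}\,\max_aH\big(\bT(a,\cdot),\bT'(a,\cdot)\big).
\]
If $\bT'$ vanishes wherever $\bT$ does, then $\|\pi-\pi'\|_A\le C\sqrt{|A|}\,\|\bT-\bT'\|$.
\end{theorem}

\begin{proof}
Denote the maximum by $h$. Since $\pi'\bP^s\to\pi$ on $A$ and $\pi'=\pi'\bP'$,
\[
\|\pi'-\pi\|_A\le\sum_{s\ge0}\|\pi'\bP'\bP^s-\pi'\bP\bP^s\|_A.
\]
Condition on the initial state $x\sim\pi'$ and on the parents $J_n$ chosen in the first step. The two laws after that step become the product measures $\bigotimes_n\bT'(x_{J_n},\cdot)$ and $\bigotimes_n\bT(x_{J_n},\cdot)$. By \eqref{eq:kappa}, the term with index $s$ is at most $\kappa_A(s)h$. Now sum using Proposition \ref{prop:key}(a). Under the support condition,
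\[
h^2\le\max_a\sum_{k:\,\bT(a,k)>0}\frac{(\bT(a,k)-\bT'(a,k))^2}{\bT(a,k)}\le C\|\bT-\bT'\|^2.\qedhere
\]
\end{proof}

The factor $\sqrt{|A|}$ cannot be reduced on any network. Indeed, if all rows of $\bT$ equal $\tpi$ and all rows of $\bT'$ equal $\tpi'$, then $\pi$ and $\pi'$ are the laws of i.i.d.\ samples from $\tpi$ and $\tpi'$. By the central limit theorem, they stay a constant distance apart on $A$ when $\tpi-\tpi'$ has size $|A|^{-1/2}$.

\section{Future work}

We have not determined the profile of $D_A$ inside the cutoff window, nor the mixing time from a prescribed initial state. The results of \cite{CL} suggest that the latter depends on correlations as well as on one-site marginals.

Our constant $b$ is not optimized. Example \ref{ex:tree} indicates that the fastest growth of $\lambda_t$ compatible with cutoff at $t_{|A|}$ is tied to the reconstruction threshold of $\bT$ on trees, which is unknown for most matrices.

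\appendix
\section{Preliminaries and proofs}

\subsection{Standard inequalities}

The Hellinger distance dominates the total variation distance and does not increase under Markov kernels. Its square is at most $2$, is jointly convex, and satisfies $H^2(\bigotimes_i\mu_i,\bigotimes_i\nu_i)\le\sum_iH^2(\mu_i,\nu_i)$.

We also use Hoeffding's lemma \cite{Ho}. If $Z_j$ are independent, $|Z_j|\le a_j$ and $\sum_ja_j<\infty$, then $Z=\sum_jZ_j$ satisfies $\E e^{z(Z-\E Z)}\le\exp(z^2\sum_ja_j^2/2)$ for all real $z$.

\subsection{Information on trees}\label{sec:trees}

Let $\mathcal H=\{v\in\mathbb R^K:\tpi v=0\}$. This space is invariant under $\bT$, whose spectral radius on it is $\theta$. Put $\rho=(1+\theta)/2$ and
\[
|v|^2=\sum_{s\ge0}\rho^{-2s}\|\bT^sv\|_2^2,\qquad v\in\mathcal H.
\]
This is a Euclidean norm on $\mathcal H$, and $|\bT v|\le\rho|v|$.

A \emph{channel} is a family $\mu=(\mu_a)_{a\in[K]}$ of probability measures on a finite set. For a distribution $\alpha$ on $[K]$, write $\alpha\mu=\sum_a\alpha(a)\mu_a$. Draw an output $y$ from $\tpi\mu$, and define the \emph{likelihood vector} $g$ by
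\[
g_a=\frac{\mu_a(y)}{(\tpi\mu)(y)}-1.
\]
Then $g\in\mathcal H$, $\E g=0$ and $0\le1+g_a\le1/\tpi_a$. Set
\[
\Sigma(\mu)=\E[gg^\top],\qquad q(\mu)=\E|g|^2.
\]
The number $q(\mu)$ is a fixed linear function of $\Sigma(\mu)$, and $q(\mu)\le B$ for a constant $B=B(\bT)$. Discarding part of the output replaces $g$ by a conditional expectation, and so does not increase $q$.

We need two operations on channels:
\[
(\bT\mu)_a=\sum_k\bT(a,k)\mu_k,\qquad(\mu\otimes\nu)_a=\mu_a\otimes\nu_a.
\]
The first preserves $\tpi\mu$ and replaces $g$ by $\bT g$. Hence
\begin{equation}\label{eq:edge}
\Sigma(\bT\mu)=\bT\,\Sigma(\mu)\,\bT^\top,\qquad q(\bT\mu)\le\rho^2q(\mu).
\end{equation}
The second adds the matrices $\Sigma$, up to a quadratic error.

\begin{lemma}[Approximate additivity]\label{lem:add}
For every finite family of channels $\mu^i$,
\begin{equation}\label{eq:add}
\Big\|\Sigma\Big(\bigotimes_i\mu^i\Big)-\sum_i\Sigma(\mu^i)\Big\|\le C\sum_{i\ne i'}q(\mu^i)\,q(\mu^{i'}).
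\end{equation}
In particular, there is $C_0=C_0(\bT)>0$ such that
\begin{equation}\label{eq:qadd}
q(\mu\otimes\nu)\le q(\mu)+q(\nu)+C_0\,q(\mu)q(\nu).
\end{equation}
\end{lemma}

\begin{proof}
Consider first two channels $\mu$ and $\nu$. Take their likelihood vectors $g$ and $h$ to be independent, by working under $\tpi\mu\otimes\tpi\nu$. Put
\[
u=\sum_a\tpi_ag_ah_a,\qquad Z=1+u,\qquad f_a=(1+g_a)(1+h_a)-Z=g_a+h_a+g_ah_a-u.
\]
Then $Z$ is the density of $\tpi(\mu\otimes\nu)$. On $\{Z>0\}$, the likelihood vector of $\mu\otimes\nu$ is $f/Z$. On $\{Z=0\}$, every product $(1+g_a)(1+h_a)$ vanishes, so $f=0$. The identity $1/Z=1-u+u^2/Z$ now gives
\[
\Sigma(\mu\otimes\nu)=\E\Big[\frac{ff^\top}{Z};\,Z>0\Big]
=\E\big[(1-u)ff^\top\big]+\E\Big[u^2\,\frac{ff^\top}{Z};\,Z>0\Big].
\]
Both $Z$ and $f/Z$ are bounded, hence so is $ff^\top/Z$. The last term therefore has norm at most $C\,\E u^2\le Cq(\mu)q(\nu)$.

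The entries of $(1-u)ff^\top$ are fixed polynomials in the coordinates of $g$ and $h$. The monomials free of $h$ add up to $gg^\top$, and those free of $g$ add up to $hh^\top$. A monomial of degree exactly one in $g$, or in $h$, has mean zero by independence. Every remaining monomial has degree at least two in each vector, and is bounded by $C|g|^2|h|^2$. This proves \eqref{eq:add} for two channels, and \eqref{eq:qadd} follows.

By \eqref{eq:qadd}, the quantity $1+C_0q$ is submultiplicative under products. So for any finite family with $Q=\sum_iq(\mu^i)$,
\[
q\Big(\bigotimes_i\mu^i\Big)\le\min\Big\{B,\frac{e^{C_0Q}-1}{C_0}\Big\}\le CQ.
\]
To obtain \eqref{eq:add} in general, add the factors one at a time, applying the two-channel estimate and this bound at each step.
\end{proof}

A \emph{tree of height $t$} is a finite rooted tree all of whose leaves have depth $t$. Run the chain $\bT$ independently along its edges, away from the root. The \emph{channel of the tree} takes the state of the root to the states of the leaves. At height $0$ it is the identity channel. Otherwise it is $\bigotimes_i\bT\mu^i$, where $\mu^i$ are the channels of the subtrees at the children of the root. The empty tree has a constant channel, with $\Sigma=0$.

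Define
\[
\beta=\log_2(2+C_0B)>1,\qquad b=\rho^{-1/\beta}.
\]
Then $b>1$ and $b\theta\le\theta/\rho<1$.

\begin{lemma}[Decay on every tree]\label{lem:tree}
The channel $\mu$ of a tree of height $t$ with $L$ leaves satisfies $q(\mu)\le B\,b^{-2t}L$.
\end{lemma}

\begin{proof}
We first show that $q(\mu)\le B\rho^{2t}L^\beta$. This holds at height $0$. By \eqref{eq:edge}, it is preserved when an edge is added above the root. It remains to check that it is preserved when two trees of height $t$, with $L_1\ge L_2\ge1$ leaves, are joined at their roots. By \eqref{eq:qadd} and $q\le B$,
\[
q(\mu^1\otimes\mu^2)\le q(\mu^1)+(1+C_0B)\,q(\mu^2)
\le B\rho^{2t}\big(L_1^\beta+(2^\beta-1)L_2^\beta\big)\le B\rho^{2t}(L_1+L_2)^\beta.
\]
The last step uses that $(x+1)^\beta-x^\beta$ is increasing, hence at least $2^\beta-1$ for $x\ge1$.

Since also $q(\mu)\le B$, we conclude that
\[
q(\mu)\le B\min\{1,\rho^{2t}L^\beta\}\le B(\rho^{2t}L^\beta)^{1/\beta}=B\,b^{-2t}L.\qedhere
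\]
\end{proof}

The next lemma converts $q$ into a contraction of Hellinger distance.

\begin{lemma}\label{lem:hell}
For every channel $\mu$ and all distributions $\alpha,\alpha'$ on $[K]$,
\[
H^2(\alpha\mu,\alpha'\mu)\le C\,q(\mu)\,H^2(\alpha,\alpha').
\]
\end{lemma}

\begin{proof}
The left side is $\E F$, where $F=(\sqrt{1+\alpha g}-\sqrt{1+\alpha'g})^2$. If $\|g\|_\infty\le1/2$, then
\[
F\le\tfrac12\big((\alpha-\alpha')g\big)^2\le2H^2(\alpha,\alpha')\,\|g\|_\infty^2,
\]
because $\|\alpha-\alpha'\|_1\le2H(\alpha,\alpha')$. If $\|g\|_\infty>1/2$, the triangle inequality in $\ell^2$ gives
\[
F\le\sum_a\big(\sqrt{\alpha(a)}-\sqrt{\alpha'(a)}\big)^2(1+g_a)\le C\,H^2(\alpha,\alpha')\le4C\,H^2(\alpha,\alpha')\,\|g\|_\infty^2.
\]
Take expectations.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:keyproof}

We count time backwards, so that level $r$ is $r$ steps before the time of observation. Let $J_{n,r}$, for $n\in V$ and $r\ge0$, be independent sites with $\mathbb P(J_{n,r}=j)=W_{nj}$. The parent of $(n,r)$ is $(J_{n,r},r+1)$.

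The ancestral lines from $A\times\{0\}$ that reach $(j,r)$ form a possibly empty tree of height $r$. Denote its channel by $\mu_r(j)$ and its number of leaves by $L_r(j)$, and put $q_r(j)=q(\mu_r(j))$. These objects depend only on the parents chosen at levels below $r$. At each level, at most $|A|$ of the trees are nonempty. Moreover,
\[
\E L_r(j)=\lambda_r(j),\qquad \sum_jL_r(j)=|A|.
\]
Set
\[
S_r=\sum_j\E q_r(j).
\]

Start the PCA from a product measure $\alpha$, and condition on all the parents. The restriction of $X(t)$ to $A$ then has law $\bigotimes_j\alpha_j\mu_t(j)$. Convexity and subadditivity of $H^2$, together with Lemma \ref{lem:hell}, give
\begin{equation}\label{eq:kappaS}
\kappa_A(t)^2\le C\,S_t.
\end{equation}

\paragraph{Part (a).}
Lemma \ref{lem:tree} gives $S_t\le B\,b^{-2t}|A|$, and \eqref{eq:kappaS} finishes the proof.

\paragraph{Part (b).}
Trees at the same level compete for their leaves, so they are not independent. The following inequality is enough for our purpose.

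\begin{lemma}\label{lem:corr}
For $i\ne i'$, we have $\E[q_r(i)L_r(i')]\le\lambda_r(i')\,\E q_r(i)$.
\end{lemma}

\begin{proof}
For a path $\omega=(n_0,\dots,n_r)$ with $n_0\in A$ and $n_r=i'$, let $E_\omega$ be the event that $J_{n_s,s}=n_{s+1}$ for all $s<r$. Then $L_r(i')=\sum_\omega\mathbf 1_{E_\omega}$.

By independence, conditioning on $E_\omega$ has the same effect as overwriting these $r$ parent choices. After the overwriting, every ancestral line that meets $\omega$ ends at $(i',r)$. The lines that end at $(i,r)$ therefore avoid $\omega$, and were already present before. So the new channel at $(i,r)$ is obtained from the old one by discarding some leaves, and $q_r(i)$ has not increased. Thus $\E[q_r(i)\mathbf 1_{E_\omega}]\le\mathbb P(E_\omega)\,\E q_r(i)$. Sum over $\omega$.
\end{proof}

Let $\Sigma_r=\sum_j\Sigma(\mu_r(j))$. Since $\mu_{r+1}(j)=\bigotimes_{i:\,J_{i,r}=j}\bT\mu_r(i)$, Lemma \ref{lem:add} and \eqref{eq:edge} give
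\begin{equation}\label{eq:rec}
\Sigma_{r+1}=\bT\,\Sigma_r\bT^\top+R_r,\qquad
\|R_r\|\le C\sum_{i\ne i'}\mathbf 1\{J_{i,r}=J_{i',r}\}\,q_r(i)q_r(i').
\end{equation}
The parents chosen at level $r$ are independent of the numbers $q_r(\cdot)$. Bound $q_r(i')$ by Lemma \ref{lem:tree}, and then apply Lemma \ref{lem:corr}. This yields
\begin{align}
\E\|R_r\|&\le C\,b^{-2r}\sum_i\E q_r(i)\sum_jW_{ij}\sum_{i'}\lambda_r(i')W_{i'j}\notag\\
&=C\,b^{-2r}\sum_i\E q_r(i)\sum_jW_{ij}\,\lambda_{r+1}(j)\ \le\ C\,\Gamma\,b^{-r}S_r.\label{eq:R}
\end{align}

Each of $\Sigma_0$ and $R_r$ is a linear combination of matrices $vv^\top$ with $v\in\mathcal H$. On $\mathcal H$, the matrix $\bT^s$ agrees with $\bT^s-\Pi$. By \eqref{eq:w}, we get $\|\bT^sR_r(\bT^s)^\top\|\le Cw_s^2\|R_r\|$, and likewise for $\Sigma_0$. Also, $\|\Sigma_0\|\le C|A|$ and $S_t\le C\,\E\|\Sigma_t\|$. Iterating \eqref{eq:rec} and using \eqref{eq:R}, we obtain
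\[
S_t\le C|A|w_t^2+C\,\Gamma\sum_{r<t}w_{t-1-r}^2\,b^{-r}S_r.
\]

Put $u_t=S_t/(|A|w_t^2)$. For $r<t$ we have $w_{t-1-r}w_r\le\theta^{-1}(1+r)^{m-1}w_t$. Hence
\[
u_t\le C+\sum_{r<t}\epsilon_ru_r,\qquad \epsilon_r=C\,\Gamma\,(1+r)^{2m-2}\,b^{-r}.
\]
The sum of all the $\epsilon_r$ is at most $C\Gamma$, and there is an integer $r_0\le C(1+\log\Gamma)$ with $\sum_{r\ge r_0}\epsilon_r\le1/2$. For $r<r_0$, the bound $S_r\le B|A|$ gives $u_r\le B\theta^{-2r_0}$. With $U=C\,\Gamma\,\theta^{-2r_0}$, it follows that $u_0\le U$ and
\[
u_t\le U+\tfrac12\max_{r<t}u_r,\qquad t\ge1.
\]
By induction, $u_t\le2U$ for all $t$. The choice of $r_0$ gives $2U\le C\,\Gamma^{2p_0}$ for some $p_0=p_0(\bT)$. Together with \eqref{eq:kappaS}, this proves (b).

\paragraph{Part (c).}
We claim that a tree of height $t$ with $q>0$ has at least $2^{\lfloor t/m\rfloor}$ leaves. An analogous count for polynomial degree appears in \cite[Theorem 6]{KM}. The claim is clear for $t<m$. Let $t\ge m$ and argue by induction on $t$.

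Call a nonroot vertex \emph{active} if the channel $\mu$ of its subtree satisfies $q(\bT\mu)>0$. By Lemma \ref{lem:add}, an internal vertex without active children has $\Sigma=0$. If it has exactly one active child, with channel $\mu$, then its matrix is $\bT\Sigma(\mu)\bT^\top$.

Descend from the root as long as the active child is unique. This cannot continue for $m$ steps, since $\bT^m$ vanishes on $\mathcal H$ and the root has $\Sigma\ne0$. So we meet a vertex of depth at most $m-1$ with two active children. Their subtrees are disjoint, have $q>0$, and have height between $t-m$ and $t-1$. The claim follows.

Almost surely, $L_t(j)\le\#\{i\in A:(W^t)_{ij}>0\}$. Under the hypothesis of (c), we therefore have $S_t=0$, and \eqref{eq:kappaS} applies. \qed

\subsection{Proof of the lower bounds in Theorem \ref{thm:sharp}}\label{sec:lower}

As in \cite{CPS}, we use a count of states as the distinguishing statistic. Fix $t$. By \eqref{eq:w}, there are $a,k\in[K]$ such that $\psi=\mathbf 1_{\{k\}}-\tpi_k$ satisfies $|(\bT^t\psi)(a)|\ge cw_t$. Since $\tpi\psi=0$ and $\|\psi\|_\infty\le1$, we also have $\|\bT^r\psi\|_\infty\le Cw_r$ for all $r$. Define
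\[
Y(x)=\sum_{n\in A}\psi(x_n).
\]

\paragraph{Concentration.}
Start the PCA from any configuration $x$, and fix a horizon $\tau\ge0$. By \eqref{eq:model},
\[
M_s=\sum_j\lambda_{\tau-s}(j)\,(\bT^{\tau-s}\psi)(X_j(s)),\qquad0\le s\le\tau,
\]
is a martingale with $M_\tau=Y(X(\tau))$. Given the past up to time $s-1$, the summands of $M_s$ are independent and bounded by $Cw_{\tau-s}\lambda_{\tau-s}(j)$. Moreover,
\[
\sum_{r\ge0}w_r^2\sum_j\lambda_r(j)^2\le\Gamma|A|\sum_{r\ge0}w_r^2\,b^r\le C\,\Gamma|A|,
\]
because $b\theta^2<1$. Applying Hoeffding's lemma to each increment gives
\begin{equation}\label{eq:subg}
\E\,e^{z(Y-\E Y)}\le e^{z^2v/2}\quad\text{for all real }z,\qquad v=C\,\Gamma|A|,
\end{equation}
under $\bP^\tau(x,\cdot)$. Let $\tau\to\infty$ with $\psi$ fixed. By Theorem \ref{thm:ergodic}, \eqref{eq:subg} also holds under $\pi$. The mean of $Y$ under $\pi$ is zero, since $|M_0|\le C|A|w_\tau\to0$.

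Now let $x$ be the constant configuration $a$. Let $\mu$ and $\nu$ be the marginals on $A$ of $\bP^t(x,\cdot)$ and $\pi$. The mean of $Y$ under $\mu$ is
\[
\Delta=|A|\,(\bT^t\psi)(a),\qquad|\Delta|\ge c|A|w_t.
\]
Compare $Y$ with the threshold $\Delta/2$. Chernoff's bound and \eqref{eq:subg} give
\begin{equation}\label{eq:test}
\|\mu-\nu\|_A\ge1-2\exp\big(-\Delta^2/(8v)\big),
\end{equation}
which proves \eqref{eq:nearone}.

\paragraph{Small distances.}
If $\Delta^2\ge16v$, then \eqref{eq:test} gives $D_A(t)\ge1/2$, and the lower bound in \eqref{eq:twosided} holds.

Otherwise, \eqref{eq:subg} shows that the fourth moment of $Y$ is at most $Cv^2$ under both $\mu$ and $\nu$. Two applications of the Cauchy--Schwarz inequality, with sums over $[K]^A$, give
\begin{align*}
\Delta^2&\le\Big(\sum|\mu-\nu|\Big)\Big(\sum Y^2|\mu-\nu|\Big)\\
&\le2\|\mu-\nu\|_A\;H(\mu,\nu)\Big(\sum Y^4(\sqrt\mu+\sqrt\nu)^2\Big)^{1/2}
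\le C\,v\,\|\mu-\nu\|_A\,H(\mu,\nu).
\end{align*}
By \eqref{eq:Hpi} and Proposition \ref{prop:key}(b), we have $H(\mu,\nu)\le C\,\Gamma^{p_0}\sqrt{|A|}\,w_t$. Therefore
\[
\|\mu-\nu\|_A\ge\frac{c\,|A|^2w_t^2}{\Gamma|A|\cdot\Gamma^{p_0}\sqrt{|A|}\,w_t}=c\,\Gamma^{-p_0-1}\sqrt{|A|}\,w_t.
\]
This proves \eqref{eq:twosided} with $p=p_0+1$. \qed

\end{document}
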